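# The window needed for sure coverage of change-points under a periodic trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** The screening and ranking algorithm of Niu and Zhang finds change-points from short windows of data. We determine how long the windows of any local procedure must be when Gaussian data also contain an unknown periodic trend. Let the jumps be at least $\delta$ in size and at least $L$ apart. Let the trend have slope at most $\gamma$ and period at most $P$, where $P\ge 8L$, and put $\kappa=\delta^3/(\gamma\sigma^2)$. If $\delta^2L/\sigma^2\ge C\log n$, $\gamma\le c\delta$ and $\kappa\le c\log n$, the smallest radius permitting sure coverage has order $P(\kappa^{-1}+\kappa^{-3})\log n$, provided this is at most $\sqrt n$. We also find exact constants when $\kappa\to0$, $\gamma/\delta\to0$, $\delta^2L/\sigma^2\gg\log n$ and $L=n^{o(1)}$. For a known and sufficiently long period $P=n^{o(1)}$, the critical radius is $11340\,P\kappa^{-3}\log n$. For sequences sharing an arbitrary trend of slope at most $\gamma$, the critical number of sequences is $22680\,\kappa^{-3}\log n$.

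## 1. Introduction

Change-point methods are usually analyzed for a piecewise constant mean, although the data often carry a smooth artifact as well. We study the model

$$Y_i=\mu_i+w(i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

The errors are i.i.d. $N(0,\sigma^2)$, the vector $\mu$ is piecewise constant with change-points $\tau_1<\dots<\tau_J$, and $w$ is an unknown trend. The aim is *sure coverage* in the sense of Niu and Zhang (2012). With probability tending to one, a procedure should report exactly $J$ points, one near each $\tau_j$.

### 1.1. Background

In DNA copy number data, $\mu$ records gains and losses, and $w$ is the artifact known as a genomic wave [Marioni et al. (2007)]. Olshen et al. (2004) imitated it by a sinusoid.

Niu and Zhang (2012) built the screening and ranking algorithm (SaRa) on the idea that distant observations say little about a change at a given position. Their Theorem 1 concerns $w=0$ and assumes $\delta^2L/\sigma^2>32\log n$, where $\delta$ is the least jump and $L$ the least spacing. Their Section 4.3 then tests the method under the periodic trend of Olshen et al., with good results. We ask how far sure coverage extends to periodic trends, for the SaRa or any other local procedure.

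### 1.2. Current methods and bounds

For $w=0$, optimal conditions are well studied. See Frick, Munk and Sieling (2014), Wang, Yu and Rinaldo (2020), Verzelen et al. (2023) and, for detection constants, Jang and Walther (2024). Jumps in a smooth curve can be found by comparing one-sided local fits, as long as the jumps exceed the smoothing error [Müller (1992), Spokoiny (1998)]. Pein (2021) treats the additive model (1.1) directly.

Smaller jumps can be recovered when the trend repeats. Lund et al. (2007) consider seasonal trends. Picard et al. (2011) and Bertin et al. (2014) fit a wave shared by several sequences. To our knowledge, this literature does not determine how many repetitions are needed.

The closest precedent for our answer is multi-reference alignment. There, third moments are needed, and the sample size grows as the inverse cube of the signal-to-noise ratio [Perry et al. (2019), Bandeira, Niles-Weed and Rigollet (2020)]. We borrow the comparison of Gaussian mixtures by moments from that work, and a second-moment identity from Ingster and Suslina (2003). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983).

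### 1.3. The limits of local information

A trend of slope $\gamma$ takes $\delta/\gamma$ positions to rise by $\delta$. The signal-to-noise ratio of a jump over this distance is

$$\kappa=\frac{\delta^3}{\gamma\sigma^2}.$$

Under the assumptions of Section 3 there are three regimes.

| Range of $\kappa$ | Window radius |
|---|---|
| $\kappa\ge C\log n$ | $O(1+\sigma^2\delta^{-2}\log n)$ suffices |
| $1\le\kappa\le c\log n$ | order $P\kappa^{-1}\log n$ is necessary and sufficient |
| $\kappa\le1$ | order $P\kappa^{-3}\log n$ is necessary and sufficient |

The cube appears because gains on one wave and losses on the opposite wave can have the same first two moments. Our exact constants show that, in the limit of Theorem 3, no other configuration is harder.

Section 2 defines local rules and describes this example. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in the Supplement. The letters $c$ and $C$ denote positive absolute constants.

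## 2. Local rules under a trend

### 2.1. Model (1.1) revisited

Let $L$ and $P$ be positive integers, and put $\tau_0=0$ and $\tau_{J+1}=n$. Let $\Theta$ consist of all $\mu$ with $\tau_{j+1}-\tau_j\ge L$ for every $j$ and with every jump at least $\delta$ in absolute value. Jumps may be arbitrarily large. Write $S^2=\delta^2L/\sigma^2$.

A *trend* is a function $w:\mathbb R\to\mathbb R$ with $|w(y)-w(y')|\le\gamma|y-y'|$. The class $\mathcal W_{\le P}$ contains the trends having some real period in $(0,P]$. The class $\mathcal W_{=P}$ contains those having period $P$.

**Definition.** An estimator $\hat{\mathcal J}=\{\hat\tau_1<\dots<\hat\tau_{\hat J}\}$ is a *rule of radius $R$* if, for each $x$, the event $x\in\hat{\mathcal J}$ is determined by $(Y_i:|i-x|\le R)$. It *covers* if $\hat J=J$ and $|\hat\tau_j-\tau_j|<L/2$ for all $j$.

A rule may vary with $x$ and may use $n,\sigma,\delta,L,\gamma$ and $P$. Put

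$$\Pi(R,\mathcal W)=\sup_{\text{rules of radius }R}\ \inf_{\mu\in\Theta,\ w\in\mathcal W}\mathbf P(\hat{\mathcal J}\text{ covers}).$$

We also consider $m$ independent sequences of the form (1.1). Each has its own mean in $\Theta$, and all share one trend, which need not be periodic. Let $\Pi_m$ be the minimax probability of covering in all $m$ sequences, with no restriction on the procedure.

### 2.2. A corrected diagnostic function

Write $\bar f(B)$ for the mean of $f$ over the integers in $B$. For an integer $1\le h\le L/10$, let

$$D_f(x)=\bar f\big((x-h,x]\big)-\bar f\big((x,x+h]\big).$$

The SaRa diagnostic is $D_Y$. Given trend estimates $\hat w_x$, we use

$$\tilde D(x)=D_Y(x)-D_{\hat w_x}(x),\qquad 5h\le x\le n-5h.$$

We report $x$ if $|\tilde D(x)|>\delta/2$ and $x$ is the leftmost maximizer of $|\tilde D|$ on $(x-2h,x+2h)$.

For $K\ge10$, let $\mathcal E_K$ be the event that every mean of $h$ consecutive errors is at most $\delta/K$ in absolute value. Then

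$$\mathbf P(\mathcal E_K^c)\le2n\exp\{-h\delta^2/(2K^2\sigma^2)\}. \tag{2.1}$$

**Lemma 1.** *If $\mathcal E_K$ holds and $|D_{\hat w_x-w}(x)|\le\delta/4$ for every $x$, this rule covers.*

*Proof.* We have $|\tilde D-D_\mu|<\delta/2$. So the threshold is exceeded at each $\tau_j$, and only within the intervals $(\tau_j-h,\tau_j+h)$. These intervals have diameter less than $2h$ and are more than $2h$ apart. Each therefore contributes exactly one point. ∎

### 2.3. Gains that imitate losses

Let $\ell=\lceil\delta/\gamma\rceil$, fix an integer $z$, and let $U$ be uniform on $\{0,\dots,\ell-1\}$. Define a random step, its mean, and their scaled difference:

$$\chi(i)=\mathbf 1\{i>z+U\},\qquad \rho(i)=\min\{1,(i-z)_+/\ell\},\qquad \xi=\delta(\chi-\rho). \tag{2.2}$$

The ramp $\delta\rho$ has slope at most $\gamma$. The vector $\xi$ is supported on the *cell* $(z,z+\ell)$, has mean zero, and satisfies $\|\xi\|^2\le\delta^2(\ell-1)\le\kappa\sigma^2$.

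A gain $\delta\chi$ on the trend $-\delta\rho$ produces the signal $\xi$. A loss $-\delta\chi$ on the trend $\delta\rho$ produces $-\xi$. These signals first differ in their third moments.

Now add a further step $\delta\chi$ at one repetition of the ramp. Under the first explanation there is a jump of size $2\delta$ at that place. Under the second there is none. A rule that covers must decide between the two.

## 3. Sure coverage property

Put $\psi(\kappa)=\min(\kappa,\kappa^3)$.

**Theorem 1.** *Suppose $\gamma\ge\delta/L$ and $8L\le P\le n$. For every $R\ge0$,*

$$\Pi(R,\mathcal W_{\le P})\le\exp\left\{-\frac{n}{55(R+P)}\,e^{-5(1+R/P)\psi(\kappa)}\right\}.$$

*This holds even if the rule is told the period.*

**Theorem 2.** *Suppose $\delta/L\le\gamma\le c\delta$ and $P\ge8L$. For every integer $1\le m\le n/(20P)$,*

$$\Pi(10mP,\mathcal W_{\le P})\ge1-2ne^{-cS^2}-2n^{15}e^{-cm\psi(\kappa)}.$$

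**Corollary.** *Let the parameters depend on $n$, with $S^2\ge C\log n$, $\gamma\le c\delta$, $\kappa\le c\log n$ and $P\ge8L$. Suppose that*

$$R_0:=P(\kappa^{-1}+\kappa^{-3})\log n\le\sqrt n.$$

*Then $\Pi(cR_0,\mathcal W_{\le P})\to0$ and $\Pi(CR_0,\mathcal W_{\le P})\to1$.*

Indeed, $\delta/\gamma=\kappa L/S^2\le L$, so both theorems apply. At $R=cR_0$, the bound in Theorem 1 is at most $\exp(-n^{1/2-15c}/110)$. In Theorem 2, take $m$ to be a large multiple of $\log n/\psi(\kappa)$.

For the exact constants we assume that, as $n\to\infty$,

$$\kappa\to0,\qquad \gamma/\delta\to0,\qquad S^2/\log n\to\infty,\qquad L=n^{o(1)}. \tag{3.1}$$

**Theorem 3.** *Assume (3.1), and let $0<\alpha<\infty$.*

*(a) Suppose $m\kappa^3/\log n\to\alpha$. Then $\Pi_m\to1$ if $\alpha>22680$, and $\Pi_m\to0$ if $\alpha<22680$.*

*(b) Suppose $L\le P=n^{o(1)}$ and $R\kappa^3/(P\log n)\to\alpha$. Then $\Pi(R,\mathcal W_{=P})\to1$ if $\alpha>11340$. If $\alpha<11340$ and $P\kappa^3/(LS^2)\to\infty$, then $\Pi(R,\mathcal W_{=P})\to0$.*

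**Remark 1.** Suppose $\kappa\ge C\log n$, $S^2\ge C\log n$, $L\ge C$ and $\gamma\le c\delta$. Take $\hat w_x=0$ and $h=\lceil400\sigma^2\delta^{-2}\log n\rceil$. Then $|D_w|\le\gamma h\le\delta/4$, so Lemma 1 gives sure coverage with radius $3h$. This is the familiar bias argument, and it gives the first row of the table.

**Remark 2.** Taking $R=n$ in Theorem 1 shows that even a global procedure needs $n\psi(\kappa)/P\to\infty$.

**Remark 3.** The conditions on $\delta,\gamma,L$ and $P$ in Theorem 3 hold, for example, when $\sigma=1$, $\delta=(\log n)^{-1}$, $\gamma=(\log n)^{-2}$, $L\asymp(\log n)^4$ and $P\asymp(\log n)^{10}$.

## 4. Discussion

Under a periodic trend, observations many periods away can be indispensable for deciding whether a given position is a change-point. The cubic regime concerns jumps much smaller than $\sigma$. Our lower bounds use piecewise linear waves and change-points that recur near the same phase. They do not apply to a trend known to be a single sinusoid, so they do not conflict with the simulations of Niu and Zhang.

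Our upper bounds establish what is statistically possible. The procedures are not computationally efficient, and the constants in Theorem 2 are crude. We have not determined the exact constant for short or unknown periods.

## Supplement: technical proofs

By scaling, take $\sigma=1$.

### A. Lower bounds

For densities $p,q$, define the *affinity* $\int\sqrt{pq}$ and the *overlap* $\int\min(p,q)$. We use four standard facts:

- The overlap is the least sum of the two error probabilities of a test.
- The overlap is at least half the squared affinity.
- The affinity of a product is the product of the affinities.
- The overlap of a product is at least the product of the overlaps.

Both exact constants come from one integral. On $[0,1]$, put

$$\zeta_\tau(s)=\mathbf 1\{s>\tau\}-s,\qquad \Gamma(s,t,u)=\int_0^1\zeta_\tau(s)\zeta_\tau(t)\zeta_\tau(u)\,d\tau.$$

For $s\le t\le u$, expanding the product gives $\Gamma=s(1-2t)(1-u)$. Hence

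$$\mathcal I:=\iiint_{s<t<u}\Gamma^2=\frac19\int_0^1t^3(1-t)^3(1-2t)^2\,dt=\frac1{11340}. \tag{A.1}$$

**Lemma 2.** *Let $Z$ be a standard Gaussian vector on the cell, independent of $\xi$. Let $p_\pm$ be the density of $Z\pm\xi$.*

*(a) The affinity $\mathsf a$ of $p_+$ and $p_-$ is at least $e^{-\psi(\kappa)/2}$. The laws of $Z$ and $Z\pm2\xi$ have affinity at least $e^{-\kappa/2}$.*

*(b) If $\kappa\to0$, $\ell\to\infty$ and $M\kappa^3\to\infty$, the overlap of $p_+^{\otimes M}$ and $p_-^{\otimes M}$ is at least $\exp\{-(1+o(1))M\kappa^3\mathcal I/2\}$.*

*Proof.* Standard Gaussian laws with means $u,u'$ have affinity $e^{-\|u-u'\|^2/8}$, and affinity is jointly concave. So both affinities in (a) are at least $e^{-\kappa/2}$.

Now let $\kappa\le1$, and let $p_0$ be the density of $Z$. Since $\mathbf E\xi=0$, Jensen's inequality gives $p_\pm\ge e^{-\kappa/2}p_0$. Let $X=\langle\xi,\xi'\rangle$, where $\xi'$ is an independent copy of $\xi$. Gaussian integration gives $\int p_\pm^2/p_0=\mathbf Ee^X$ and $\int p_+p_-/p_0=\mathbf Ee^{-X}$. Therefore

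$$2(1-\mathsf a)=\int\frac{(p_+-p_-)^2}{(\sqrt{p_+}+\sqrt{p_-})^2}\le e^{\kappa/2}\,\mathbf E\sinh X. \tag{A.2}$$

Here $\mathbf EX=0$ and $|X|\le\kappa$. Also $|\sinh y-y|\le|y|^3/5$ for $|y|\le1$. Thus $\mathsf a\ge1-\kappa^3/6\ge e^{-\kappa^3/2}$, which proves (a).

For (b), note that

$$\mathbf EX^3=\delta^6\sum_{i,j,k=1}^{\ell}\Gamma(i/\ell,j/\ell,k/\ell)^2=(6\mathcal I+o(1))\kappa^3.$$

So (A.2) gives $1-\mathsf a\le(\mathcal I/2+o(1))\kappa^3$.

Under the even density $\sqrt{p_+p_-}/\mathsf a$, the odd function $\Lambda=\log(p_+/p_-)$ has mean zero. It also satisfies $\mathbf E\cosh(\Lambda/2)=1/\mathsf a$, so $\mathbf E\Lambda^2\le8(1/\mathsf a-1)$. With independent copies $\Lambda_j$, the overlap equals

$$\mathsf a^M\,\mathbf E e^{-|\Lambda_1+\dots+\Lambda_M|/2}\ge\mathsf a^M\exp\{-\sqrt{2M(1/\mathsf a-1)}\}.$$

The square root is $o(M\kappa^3)$. ∎

**Proof of Theorem 1.** Put $H=\lfloor P/2\rfloor\ge4L$, and note that $\ell\le L$. The set $(-L,L)\cup(n-2L,n)$ contains fewer than $4L$ integers, so some residue class modulo $H$ avoids it. Let $z_1<\dots<z_T$ be the members of this class in $[0,n)$. They lie in $[L,n-2L]$, and $T\ge\lfloor n/H\rfloor\ge n/P$.

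Define $\chi_t,\rho_t,\xi_t$ by (2.2) at $z_t$, independently over $t$. Let $r=\lceil R/H\rceil$, and call $t$ a *target* if $2r+1$ divides $t-1$. For $s=\pm1$, set

$$w=-s\delta\sum_t(-1)^t\rho_t,\qquad \mu=\delta\sum_t(-1)^t\big(s+\mathbf 1\{t\text{ is a target}\}\big)\chi_t.$$

On $[1,n]$, $w$ agrees with a trapezoidal trend of period $2H$. Every realization of $\mu$ lies in $\Theta$. Let $\mathbf P_s$ be the resulting law.

Subtract the known vector $\delta\sum_{\text{targets}}(-1)^t\rho_t$ from the data. What remains is pure noise outside the cells. The signal in cell $t$ is $(-1)^t(s+1)\xi_t$ at a target, and $(-1)^ts\xi_t$ otherwise.

For a target $t$, let $A_t$ be the event that the rule reports a point in $(z_t-L,z_t+2L)$. Coverage requires $A_t$ when $s=1$ and $A_t^c$ when $s=-1$. This event depends only on the window

$$[z_t-rH-L,\ z_t+rH+2L].$$

These windows are disjoint and split no cell. So the events $A_t$ are independent under each $\mathbf P_s$.

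Each window contains one target and at most $2r$ other cells. Lemma 2(a) and the inequality $\kappa\le1+\psi(\kappa)$ give

$$\mathbf P_1(A_t^c)+\mathbf P_{-1}(A_t)\ge\omega:=\frac1{2e}e^{-(2r+1)\psi(\kappa)}.$$

Let $T'$ be the number of targets. For one value of $s$, the error probabilities sum to at least $T'\omega/2$. For that value, independence gives

$$\mathbf P_s(\hat{\mathcal J}\text{ covers})\le e^{-T'\omega/2}. \tag{A.3}$$

Some realization of $\mu$ satisfies the same bound. Finally, $2r+1\le5(1+R/P)$, so $T'\ge n/\{5(R+P)\}$, and $20e<55$. ∎

**Proof of the lower bound in Theorem 3(a).** By (3.1), $\ell\to\infty$ and eventually $\ell\le L$. Place cells at $z_t=4Lt$ for $1\le t\le T=\lfloor n/(4L)\rfloor-1$. Draw independent uniform signs $s_t$, and let $w=-\delta\sum_ts_t\rho_t$.

At cell $t$, give the first sequence a jump $(s_t+1)\delta$, and give every other sequence a jump $s_t\delta$. Draw all locations independently as in (2.2). Coverage in the first sequence reveals every $s_t$.

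After subtracting $\delta\sum_t\rho_t$ from that sequence, we have $T$ independent binary testing problems. By Lemma 2, each has overlap $\omega\ge n^{-\alpha\mathcal I/2-o(1)}$. The probability of solving all of them is at most $(1-\omega/2)^T$. Since $T=n^{1-o(1)}$, this tends to zero when $\alpha<2/\mathcal I=22680$. ∎

**Proof of the lower bound in Theorem 3(b).** We use one ramp per period and hide the return of the wave in a staircase. Put $z_t=tP$, $T=\lfloor n/P\rfloor-1$, $r=\lceil R/P\rceil$ and $q=\lfloor P/L\rfloor-8$.

Let $d_t$ rise linearly from $0$ at $z_t+4L$ to $1$ at $z_t+(q+4)L$, and be constant on either side. Its staircase approximation is

$$e_t(i)=\frac1q\sum_{j=0}^{q-1}\mathbf 1\{i>z_t+(j+4)L\}.$$

Take every $(2r+1)$th index in $(r,T-r]$ as a target. Set

$$w=-s\delta\sum_{t\in\mathbb Z}(\rho_t-d_t),\qquad \mu=\sum_{t=1}^T\{s\delta(\chi_t-e_t)+2q\delta e_t\}+\delta\sum_{\text{targets}}\chi_t.$$

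Then $w\in\mathcal W_{=P}$. The staircase jumps equal $2\delta-s\delta/q\ge\delta$, so $\mu\in\Theta$.

Argue as in Theorem 1, with $P$ in place of $H$. A window contains one target, $2r$ other cells, and $2r$ deterministic signals $s\delta(d_t-e_t)$ supported away from the cells. These last signals have total squared norm at most

$$2r\delta^2L/q=o(r\kappa^3)=o(\log n).$$

They therefore contribute a factor $n^{-o(1)}$ to the overlap. Since $2r\kappa^3\sim2\alpha\log n$, Lemma 2 shows that a window has overlap $\omega\ge n^{-\alpha\mathcal I-o(1)}$.

Eventually $\kappa\ge\delta^2\ge1/L$, so $R=n^{o(1)}$ and $T'=n^{1-o(1)}$. Thus (A.3) tends to zero when $\alpha<1/\mathcal I=11340$. ∎

### B. Two tests

The first test tolerates jumps of any size.

**Lemma 3.** *Let $X_{ti}\sim N(u_{ti},\beta^{-2})$ be independent, for $t\le M$ and $i\le3$. Let $s_t,s_t'\in\{\pm1\}$ be known. Consider*

$$H:\ u_t=r_t+s_tc_t\ \text{ for all }t,\qquad H':\ u_t=\mathbf 1+r_t+s'_tc_t\ \text{ for all }t.$$

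*Here $\|r_t\|_\infty\le1/20$, and $c_t\ge0$ has at most one nonzero coordinate. There is a test with both errors at most $\exp\{-cM\min(\beta^2,\beta^6)\}$. If $s_t=s_t'$ for all $t$, then $\beta^6$ can be replaced by $\beta^4$.*

*Proof.* Suppose $\beta\ge5$. Let each triple vote by comparing its median with $1/2$. A vote is wrong only if one of two uncontaminated coordinates falls on the wrong side. This has probability at most $e^{-\beta^2/10}$. The majority is wrong with probability at most $2^Me^{-M\beta^2/20}\le e^{-M\beta^2/50}$.

Suppose $\beta<5$. Put $q=2\Phi(\beta/2)-1\ge c\beta$ and

$$W_{ti}=\frac12+\frac{\operatorname{sgn}(X_{ti}-1/2)}{2q}.$$

Then $\mathbf EW_{ti}=\nu(u_{ti})$ for an increasing function $\nu$ that fixes $0$, $1/2$ and $1$. This function is concave on $[1/2,\infty)$ and satisfies $\nu(1-u)=1-\nu(u)$. Hence $|\nu(r)|\le|r|$ and $|\nu(1+r)-1|\le|r|$ for $|r|\le1/2$. So the vectors $\mathbf EW_t$ satisfy the same hypothesis as the $u_t$.

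Define

$$N(u)=\sum_{i=1}^3u_i\prod_{j\ne i}(1-u_j),\qquad F_{s,s'}(u)=\frac{u_1+u_2+u_3}3-sN(u)-s'N(\mathbf 1-u).$$

If $\|r\|_\infty\le1/20$, then $F_{s,s'}(r)\le0.05+0.166+0.008<1/4$.

Let $|u_1|,|u_2|\le1/20$, and put $y=u_1(1-u_2)+u_2(1-u_1)$, so that $|y|\le0.105$. Then

$$-s\,\partial_3F_{s,s'}=-\frac s3+(1-u_1)(1-u_2)-y+ss'(y-u_1u_2)>0.$$

The polynomial is symmetric, so moving any one coordinate of $r$ in direction $s$ decreases it. Thus $F_{s,s'}\le1/4$ under $H$. The identity $1-F_{s,s'}(\mathbf 1-u)=F_{-s',-s}(u)$ then gives $F_{s,s'}\ge3/4$ under $H'$.

By multilinearity, $\mathbf EF(W_t)=F(\mathbf EW_t)$. Also $|F(W_t)|\le Cq^{-3}$. The cubic coefficient of $F$ is $3(s'-s)$, so this bound improves to $Cq^{-2}$ when $s=s'$. Compare the average of $F_{s_t,s_t'}(W_t)$ with $1/2$ and apply Hoeffding's inequality. ∎

The second test needs bounded means, but retains the exact constant.

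**Lemma 4.** *Fix $k$ and $B,\Delta,\Sigma>0$. Let $X_{ti}\sim N(u_{ti},\beta^{-2})$ be independent, with $|u_{ti}|\le B$, for $t\le M$ and $i\le k$. Let $G_t$ be known multilinear polynomials of degree at most three, with coefficients bounded by $B$. Suppose the squares of the cubic coefficients of each $G_t$ sum to at most $\Sigma$.*

*Then "$G_t(u_t)\ge\Delta$ for all $t$" can be tested against "$G_t(u_t)\le-\Delta$ for all $t$" with errors at most*

$$\exp\{-(1-o(1))M\Delta^2\beta^6/(2\Sigma)\}$$

*as $\beta\to0$, uniformly in $M$, $u_t$ and $G_t$.*

*Proof.* Fix $D>0$ and put $q=2\Phi(D)-1$. Let $W_{ti}$ be $\beta X_{ti}$ clipped to $[-D,D]$ and divided by $q$. Then

$$\mathbf EW_{ti}=\beta u_{ti}+O(\beta^2),\qquad \mathbf EW_{ti}^2\le q^{-2}+O(\beta^2).$$

The variables $U_t=\beta^3G_t(W_t/\beta)$ are independent and uniformly bounded. By multilinearity, $\mathbf EU_t=\beta^3\{G_t(u_t)+O(\beta)\}$.

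Up to $O(\beta)$, $U_t$ equals the cubic part of $G_t(W_t)$. A product of two distinct cubic monomials has expectation $O(\beta)$. Hence $\operatorname{Var}U_t\le\Sigma q^{-6}+O(\beta)$.

Decide by the sign of $\sum_tU_t$. Bernstein's inequality gives the stated exponent multiplied by $q^6$. Since $D$ is arbitrary, the lemma follows. ∎

### C. Comparing two trends

From now on $h=\lfloor L/10\rfloor$, and $K\ge10$ satisfies $5\gamma\le\delta/K$. The *oscillation* of a function on a set of positions is its maximum minus its minimum there.

A *site* is an interval of at most $L$ positions, divided into a left flank of length $h$, a core, and a right flank of length $h$. The mean has at most one jump within a site. Write $T_0f$ for the right flank mean of $f$ minus its left flank mean.

A *duel* consists of two sets of trends $A,A'$, a family of disjoint sites, and a test that picks one set using the data on those sites. Its *error* is the largest conditional probability of picking the other set when $w$ lies in one of them. Here we condition on the flanks, and consider only flank data whose noise means are at most $\delta/K$ in absolute value.

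**Elimination.** Given finitely many duels, eliminate every trend that belongs to a rejected set. On $\mathcal E_K$, apart from an event of probability at most the sum of the errors, two things hold. The true trend $w$ survives. Also, every trend that some duel places opposite $w$ is eliminated. There are finitely many outcomes, so a survivor can be chosen measurably.

**The basic duel at scale $\eta\ge400\gamma$.** Put $b=\lfloor\eta/(400\gamma)\rfloor$. A *design* at a site consists of:

- six disjoint intervals $B_0<\dots<B_5$ of length $b$ in the core;
- a sign $e$;
- numbers $\theta_0,\theta_0',\theta_1,\theta_2,\theta_3$.

For $i=1,2,3$, let $T_if=e\{\bar f(B_{2i-1})-\bar f(B_{2i-2})\}$. Given designs at $M$ disjoint sites, define the two sets by requiring, at every site and for $i=1,2,3$,

$$\begin{aligned}A:&\quad|T_0w-\theta_0|\le\delta/K,&&|T_iw-\theta_i|\le\eta/20,\\ A':&\quad|T_0w-\theta_0'|\le\delta/K,&&|T_iw-\theta_i-\eta|\le\eta/20.\end{aligned}$$

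Put $a=T_0Y-\theta_0$ and $a'=T_0Y-\theta_0'$. Then $T_0\mu$ is within $3\delta/K$ of $a$ under $A$, and within $3\delta/K$ of $a'$ under $A'$.

At most one of $T_1\mu,T_2\mu,T_3\mu$ is nonzero. If $T_i\mu\ne0$, the jump lies in the core, equals $T_0\mu$, and has the sign of $eT_i\mu$. So Lemma 3 applies to $X_i=(T_iY-\theta_i)/\eta$, with $s=e\operatorname{sgn}a$, $s'=e\operatorname{sgn}a'$ and $\beta^2=b\eta^2/2$. (Take $\operatorname{sgn}0=1$.) The error is at most

$$\exp\{-cM\psi(\eta^3/\gamma)\}. \tag{C.1}$$

Let $\delta_K=(1-3/K)\delta$. Call a site *easy* if $\min(a,a')>-\delta_K$ or $\max(a,a')<\delta_K$. In the first case a jump in the core must be positive under both hypotheses. In the second it must be negative under both. So we may take $s=s'$ at easy sites. If there are $M'$ of them and $\eta^3\le\gamma$, testing on those sites alone has error at most

$$\exp\{-cM'(\eta^3/\gamma)^2\}. \tag{C.2}$$

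**Fitting a design.** Let $f,g$ be trends such that $v=g-f$ has oscillation at least $6\eta$ on the core. Choose $y<y'$ in the core and a sign $e$ with $e\{v(y')-v(y)\}\ge6\eta$. For $0\le k\le6$, let $y_k$ be the first position from $y$ onward at which $e\{v-v(y)\}\ge k\eta$.

Since $v$ has slope at most $2\gamma$, we have $y_{k+1}-y_k\ge\eta/(2\gamma)-1\ge b$. Take $B_k=[y_k,y_k+b)$ for $k\le5$. On $B_k$, the function $e\{v-v(y)\}$ is within $2\gamma b$ of $k\eta$. Therefore

$$|T_iv-\eta|\le4\gamma b\le\eta/100,\qquad i=1,2,3.$$

Let $\theta_0,\dots,\theta_3,\theta_0'$ be $T_0f,\dots,T_3f,T_0g$, rounded toward zero to multiples of $\gamma$. We call this the design *fitted to $(f,g)$*.

At this site, $f$ meets the conditions for $A$ and $g$ meets those for $A'$. This remains true if each contrast is perturbed by at most $4\gamma$. For a given site and scale there are at most $2L^6(2L+1)^5$ fitted designs. This is at most $L^{12}$, since $L$ is large under our assumptions.

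### D. Proof of Theorem 2

Take $K=10$, $\eta_2=\delta/180$ and $\eta_1=\eta_2/200$. Choose $c$ small enough that $400\gamma\le\eta_1$. All cores in this proof have length $2h$.

We construct $\hat w_x$ for $x\le n/2$; the other positions are handled by reflection. Call $(x-h,x+7mP]$ the *near region* and $(x+7mP,x+9mP]$ the *far region*.

For $p\in\{P(n+j)/(2n):1\le j\le n\}$, let $\mathcal V_p$ contain the trends having a period in $(p-P/(2n),p]$. Some multiple of the true period lies in $(P/2,P]$, so $w\in\mathcal V_{p^*}$ for some $p^*$. For $f\in\mathcal V_p$ and integers $0\le t\le20m$,

$$|f(y+\lfloor tp\rfloor)-f(y)|\le2\gamma. \tag{D.1}$$

**Step 1: one candidate for each period.** Fix $p$ and a site whose core lies in the near region. It has $m$ disjoint translates in the far region, by amounts $\lfloor tp\rfloor$ with $t\le20m$. Copy each possible fitted design at scale $\eta_1$ onto these translates, and run the basic duel.

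Doing this for all $p$ and all such sites requires at most $n^{14}$ duels. Let $\hat w_p$ be a surviving member of $\mathcal V_p$, or zero if none survives.

Suppose elimination succeeds. Then $\hat w_{p^*}-w$ has oscillation less than $6\eta_1$ on every core in the near region. Otherwise, by (D.1), the copies of the design fitted to $(w,\hat w_{p^*})$ would have eliminated $\hat w_{p^*}$. Three overlapping cores cover a site, so the oscillation is less than $18\eta_1$ on every site in that region.

**Step 2: choosing the period.** Condition on the far region. Consider each pair $p,p'$ for which $v=\hat w_{p'}-\hat w_p$ satisfies $|D_v(x)|>\delta/8$. Let $q,q'\in(P/2,P]$ be periods of the two candidates.

Extend $D_v$ to real arguments by translating its defining sum. It has slope at most $4\gamma$, and for every integer $t$,

$$D_v(x)=D_v(x+tq)+D_v(x+tq')-D_v(x+tq+tq').$$

Apply this for $1\le t\le3m$. One of the three progressions contains $m$ points at which $|D_v|>\delta/24$. Round these points down. They are the centers of $m$ disjoint sites in the near region, and on each core $v$ has oscillation at least $\delta/30=6\eta_2$.

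At each site, fit a design to $(\hat w_p,\hat w_{p'})$ at scale $\eta_2$, and run the basic duel. We have

$$6\eta_1+\gamma+\eta_2/100\le\eta_2/20,\qquad 18\eta_1+\gamma\le\delta/10.$$

So $w\in A$ if $p=p^*$, and $w\in A'$ if $p'=p^*$. Unless one of these at most $n^2$ duels errs, $p^*$ wins every duel in which it takes part.

Let $\hat w_x$ be any candidate that loses none, or zero if there is no such candidate. Then

$$|D_{\hat w_x-w}(x)|\le\delta/8+6\eta_1\le\delta/4.$$

Over all $x$ there are at most $2n^{15}$ duels. Each has error at most $e^{-cm\psi(\kappa)}$ by (C.1). The resulting rule has radius at most $10mP$. Lemma 1 and (2.1) complete the proof. ∎

### E. Proof of the upper bounds in Theorem 3

Fix a large integer $K$ and then let $n\to\infty$. Terms $O(\cdot)$ in this section have absolute constants.

Fix $x$. Suppose we have $m$ independent replicates of the window $(x-5h,x+5h]$. They share one trend, and each has its own mean, with at most one jump.

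**Claim.** *There is a family of $L^{O(K)}$ duels, each with error at most*

$$\exp\{-(1-O(K^{-1/2}))\,m\kappa^3\mathcal I/2\}, \tag{E.1}$$

*such that any trends $f,g$ with $|D_{g-f}(x)|>\delta/4$ lie on opposite sides of one of them.*

*Proof.* Put $v=g-f$ and $\eta=\delta/(6K)$. The oscillation of $v$ on $(x-h,x+h]$ exceeds $6\eta$. Since $\kappa\to0$, (C.2) gives (E.1) whenever at least $m/K$ sites are easy.

Call $(x-4h,x+4h]$ the *large site*. Let $\theta_0,\theta_0'$ be the rounded values of $T_0f,T_0g$ on it. By exchanging $f$ and $g$, assume $V=\theta_0'-\theta_0\ge0$.

**Case 1: $v$ has oscillation at least $\delta/K$ on a flank of the large site.** Make that flank the core of a site of length $3h$. This site and $(x-2h,x+2h]$ are disjoint and lie in the window. Fit a design at scale $\eta$ to each.

In every replicate, one of these two sites has no jump. Under either hypothesis it has $\min(|a|,|a'|)\le3\delta/K$, so it is easy. This gives at least $m$ easy sites.

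In the remaining cases, $v$ has oscillation less than $\delta/K$ on both flanks of the large site.

**Case 2: $V<2\delta_K$.** Fit a design at scale $\eta$ to the large site. Since $a-a'=V$, every replicate is easy.

**Case 3: $V>C_0\delta$.** The oscillation of $v$ on the core is at least $C_0\delta/2$. Use the basic duel at scale $C_0\delta/12$. For a large absolute constant $C_0$, (C.1) is at most $e^{-m\kappa^3}$.

**Case 4: $2\delta_K\le V\le C_0\delta$.** Fit a design at scale $\eta$ to the large site, and put $\lambda=a/V$ in each replicate. If $\lambda\notin[0,1]$, then $a$ and $a'$ have the same sign, so the site is easy. If at least $m/K$ replicates are of this kind, use (C.2). Otherwise apply the following test to the replicates with $\lambda\in[0,1]$. This choice depends only on the flanks.

*Blocks.* Let $B_-$ be the left flank. For $1\le i\le K-1$, let $x_i$ be the first position after $B_-$ at which $v\ge\bar v(B_-)+iV/K$. For large $n$ we have $V/K>\delta/K+2\gamma$. So none of these levels is reached on $B_-$, and all are reached by the first position of the right flank.

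Put $b'=\lfloor V/(2\gamma K)\rfloor-1$. By the slope bound, the intervals $I_i=[x_i,x_i+b')$, for $i\le K-2$, are disjoint and lie in the core. They satisfy

$$|\bar v(I_i)-\bar v(B_-)-iV/K|\le V/K.$$

Let $\vartheta_i$ be $\bar f(I_i)-\bar f(B_-)$ rounded to a multiple of $\gamma$. Shrink the two sets of the duel by requiring $\bar w(I_i)-\bar w(B_-)-\vartheta_i$ to be within $2V/K$ of $0$ in $A$, and within $2V/K$ of $iV/K$ in $A'$. We still have $f\in A$ and $g\in A'$.

In each replicate, put

$$X_i=\{\bar Y(I_i)-\bar Y(B_-)-\vartheta_i\}/V.$$

Given the flanks, these variables are independent Gaussians with variance $1/(V^2b')$.

There is at most one jump, so $\bar\mu(I_i)-\bar\mu(B_-)=p_iT_0\mu$ for a vector $p=(0,\dots,0,*,1,\dots,1)$ with $*\in[0,1]$. This includes a jump inside a flank, for which $p$ is constant. The conditional means are therefore

$$u_i=\begin{cases}\lambda p_i+O(1/K)&\text{under }A,\\ i/K+(\lambda-1)p_i+O(1/K)&\text{under }A'.\end{cases} \tag{E.2}$$

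*Replicates with $|\lambda-1/2|>K^{-1/2}$.* Put $X_0=0$, $X_{K-1}=\lambda$ and $d_i=X_i-X_{i-1}$. The quadratic

$$Q=\sum_{|i-j|\ge2}d_id_j=\lambda^2-\sum_{|i-j|\le1}d_id_j$$

is multilinear in $X_1,\dots,X_{K-2}$.

Evaluate it at the means (E.2). Up to $O(1/K)$ in each coordinate, $d$ equals $\lambda\pi$ under $A$ and $(\lambda-1)\pi$ under $A'$. Here $\pi$ is a probability vector supported on two adjacent indices. Hence $Q=O(1/K)$ under $A$, and $Q=2\lambda-1+O(1/K)$ under $A'$.

For large $K$, the polynomial $G=1-2Q/(2\lambda-1)$ is thus at least $1/2$ under $A$ and at most $-1/2$ under $A'$. It has no cubic terms.

*Replicates with $|\lambda-1/2|\le K^{-1/2}$.* By (E.2), the variables $\Xi_i=2X_i-i/K$ have means

$$\pm(p_i-i/K)+O(K^{-1/2}),$$

with the plus sign under $A$ and the minus sign under $A'$. Define

$$\phi(\tau)=\iiint_{s<t<u}\Gamma(s,t,u)\,\zeta_\tau(s)\zeta_\tau(t)\zeta_\tau(u)\,ds\,dt\,du.$$

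This is a polynomial in $\tau$, and $\int_0^1\phi=\mathcal I$. Integration by parts gives

$$\phi(\tau)+\int_0^1\phi'(s)\zeta_\tau(s)\,ds=\mathcal I\qquad\text{for every }\tau\in[0,1]. \tag{E.3}$$

So a linear correction removes all dependence on the jump location. Accordingly, put

$$G(y)=\frac1{K^3}\sum_{i<j<k}\Gamma\Big(\frac iK,\frac jK,\frac kK\Big)y_iy_jy_k+\frac1K\sum_i\phi'\Big(\frac iK\Big)y_i.$$

This polynomial is odd. On bounded sets it is Lipschitz in the maximum norm, uniformly in $K$. Apart from one coordinate, $p_i-i/K=\zeta_\tau(i/K)$ for some $\tau$.

Riemann approximation in (E.3) now shows that $G$, evaluated at the mean of $\Xi$, equals $\pm\mathcal I+O(K^{-1/2})$. The squares of its cubic coefficients sum to $K^{-3}\{\mathcal I+O(1/K)\}$.

*Combining the replicates.* Express both kinds of polynomial in the variables $\Xi_i$. Their coefficients are bounded in terms of $K$. Lemma 4 applies with

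$$M\ge(1-1/K)m,\qquad \Delta=\mathcal I-O(K^{-1/2}),\qquad \Sigma=K^{-3}\{\mathcal I+O(1/K)\},$$

and

$$\beta^2=\frac{V^2b'}4=(1+o(1))\frac{(V/2)^3}{\gamma K}\ge(1-O(1/K))\frac\kappa K.$$

Since $V\le C_0\delta$, we also have $\beta\to0$. The resulting error bound is (E.1).

In every case the duel is specified by $O(K)$ positions in the window, $O(1)$ signs, and $O(K)$ multiples of $\gamma$ of size $O(\gamma L)$. So there are $L^{O(K)}$ distinct duels. ∎

Run these duels and let $\hat w_x$ be a survivor, or zero if there is none. Since $L^{O(K)}=n^{o(1)}$, elimination gives

$$\mathbf P\big(\mathcal E_K,\ |D_{\hat w_x-w}(x)|>\delta/4\big)\le n^{o(1)}\exp\left\{-(1-O(K^{-1/2}))\frac{m\kappa^3}{22680}\right\}. \tag{E.4}$$

**Part (a).** Use the $m$ sequences as replicates. If $\alpha>22680$, choose $K$ so that (E.4) is $o(1/n)$. Since $1/\kappa\le L$ eventually, $m=n^{o(1)}$. By (2.1) and (3.1), $\mathcal E_K$ holds in all sequences with probability tending to one. A union bound over $x$ and Lemma 1 give $\Pi_m\to1$.

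**Part (b).** Use as replicates the translates of the window by $tP$, with $|t|P\le R-7h$, that lie in $[1,n]$. They are disjoint because $P\ge L$, and the resulting rule has radius at most $R$.

A position farther than $R$ from both ends has $(2+o(1))R/P$ replicates. If $\alpha>11340$ and $K$ is large, (E.4) is $o(1/n)$ there.

The remaining $n^{o(1)}$ positions have at least $(1-o(1))R/P$ replicates, so (E.4) is at most $n^{-1/2+o(1)}$ for each. A union bound, (2.1) and Lemma 1 give $\Pi(R,\mathcal W_{=P})\to1$. ∎
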